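# Polynomial Accuracy Without a Tree: Five Brownian Traits for the Evolutionary Rate, Nine for Extinction

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $n$ species be related by an unobserved conditioned birth–death tree with constant rates $\lambda>\mu\ge0$. Each species carries $d$ traits, which evolve as a Brownian motion with a positive definite covariance matrix $\Sigma$. For one trait and no extinction, Bartoszek and Sagitov estimated the evolutionary rate $R=\Sigma/\lambda$ with error of order $1/\log n$. We determine for which fixed $d$ a logarithmic error is unavoidable. If $d\le4$, no estimator of $R$ has worst-case error of smaller order than $(\log n)^{-2-d/2}$. If $d\ge5$ and the traits are measured exactly, the minimax error has the exact order $(n^{d-4}\log^dn)^{-1/(2d-4)}$. The relative extinction rate $\mu/\lambda$ has a second transition. Its minimax error is logarithmic for $d\le8$ and has the exact order $(n^{d-8}\log^{3d}n)^{-1/(2d-4)}$ for $d\ge9$. One explicit estimator attains both polynomial rates. A fixed nondegenerate Gaussian measurement error restores the logarithmic lower bound in every dimension.

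(Keywords: Branching Brownian motion, birth–death process, critical dimension, minimax lower bound, super-Brownian motion, tree-free estimation)

## 1 Introduction

The trait values of living species carry information about how fast the traits have evolved. Under the Brownian model of Felsenstein (1985), a known phylogeny turns $n$ trait values into $n-1$ independent contrasts, and the rate is estimated with error of order $n^{-1/2}$. Without the phylogeny the contrasts cannot be formed, and one may instead treat the tree as a hidden branching process. This tree-free approach was developed by Sagitov and Bartoszek (2012) and Crawford and Suchard (2013). Related distributional and moment formulae are due to Mulder and Crawford (2015) and Didier (2026).

The closest earlier result is that of Bartoszek and Sagitov (2015). For a trait with local variance $\sigma^2$ on a Yule tree with birth rate $\lambda$, they estimate $\rho^2=\sigma^2/\lambda$ by a multiple of the sample variance. The relative standard error is asymptotically $\sqrt{1+\pi^2/6}/\log n$, and they regard its size as a major weakness of the method. Averaging their estimator over several traits does not change the order, because all traits share one tree. Indeed, the tree alone contributes a term tending to $(3-5\pi^2/18)\rho^4$ to the variance of the sample variance; see Bartoszek, Brahmantio and Kiang (2025, Lemma Y4.9). None of these works gives a lower bound valid for all estimators, or a tree-free estimator whose error is a negative power of $n$.

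We show that such an estimator exists precisely when at least five traits are observed, and we find the optimal order of its error, including the logarithmic factor. We allow correlated traits and extinction. The ratio of extinction to speciation can be estimated consistently from a single trait, but polynomial accuracy for it requires nine. Bartoszek and Sagitov also raise the issue of measurement variance. We show that any fixed nondegenerate Gaussian error rules out polynomial accuracy.

Dimension four is known to be critical in two neighbouring problems. Barlow and Perkins (1994) recover the genealogy of super-Brownian motion from its whole trajectory when $d>4$. The scale and the variance of a Gaussian Matérn field on a bounded domain can be separated when $d>4$ (Anderes, 2010) and cannot when $d\le3$ (Zhang, 2004). Our estimator is built from the point process periodogram of Bartlett (1964) and, like that of Anderes, reads two parameters from two successive terms at small scales. Our lower bounds use the representation of branching Brownian motion as a Poisson sample from a superprocess (Evans and O'Connell, 1994). The main step is an inequality that bounds the visible effect of extra branching by the square root of a covering number of this superprocess.

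Section 2 describes the model and states three theorems. Section 3 derives them from one lemma and two propositions. Sections 4 and 5 prove the propositions, each using two further lemmata. The lemmata are proved in Sections 6, 7 and 8. Appendix A collects the facts we need about super-Brownian motion.

## 2 The main results

The tree is generated by a birth–death process with speciation rate $\lambda$ and extinction rate $\mu\in[0,\lambda)$. It starts from one species and is conditioned to have $n\ge3$ species at present, with the improper uniform prior on the time of origin (Gernhard, 2008). Along the tree, a vector of $d$ traits performs a Brownian motion with initial state $X_0$ and positive definite covariance matrix $\Sigma$. We observe only the tip values $X_1,\dots,X_n\in\mathbb R^d$, listed in random order.

By a change of the time unit, the law $P_{R,\varepsilon}$ of the sample depends only on $X_0$ and on
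$$R=\Sigma/\lambda,\qquad \varepsilon=\mu/\lambda .$$
The model of Bartoszek and Sagitov is the case $d=1$, $\varepsilon=0$, with $R=\rho^2$. Throughout, $d$ is fixed and $L=\log n$.

For a bandwidth $h>0$ and $\theta$ in the annulus $\mathbb A=\{\theta\in\mathbb R^d:1\le|\theta|\le2\}$, put
$$I_h(\theta)=\frac1{2nh}\sum_{i\ne j}\cos\frac{\theta\cdot(X_i-X_j)}{\sqrt h}.$$
We will see that averages of $I_h$ are close to averages of $1/q_h$, where
$$q_h(\theta)=\theta^\top R\theta-h(1-\varepsilon).$$
Let $\mathcal Q$ be the space of even polynomials of degree at most two. Define $\hat q\in\mathcal Q$ by the linear system
$$\int_{\mathbb A}\big(\hat q(\theta)I_h(\theta)-1\big)\,u(\theta)\,d\theta=0\quad\text{for all }u\in\mathcal Q,\tag{1}$$
with $\hat q=0$ if the system is singular. Our estimators are the symmetric matrix $\hat R$ and the number $\hat\varepsilon$ given by $\hat q(\theta)=\theta^\top\hat R\theta-h(1-\hat\varepsilon)$. They do not require knowledge of $X_0$.

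**Theorem 2.1.** *Let the eigenvalues of $R$ lie in $[1/M,M]$, let $\varepsilon\in[0,1)$, and let $1/n\le h\le1/(12M)$. There is a constant $C=C(d,M)$ such that for $0<x\le1$,*
$$P_{R,\varepsilon}\big(\|\hat R-R\|+h|\hat\varepsilon-\varepsilon|>x\big)\le\frac{C\,\mathcal E_n(h)}{x^2},\qquad \mathcal E_n(h)=\frac1{nh}+\frac{h^{d/2-2}}{L^{d/2}}.$$

With $h$ fixed, both errors are $O_P(L^{-d/4})$ in every dimension. For $d\ge5$ it pays to shrink $h$ until the two terms of $\mathcal E_n(h)$ are equal, which happens at
$$h_n=(L^d/n^2)^{1/(d-2)}.$$
Define
$$a_n=\begin{cases}L^{-2-d/2},&d\le4,\\ (nh_n)^{-1/2},&d\ge5,\end{cases}\qquad\quad b_n=\begin{cases}L^{-2-d/2},&d\le8,\\ (nh_n^3)^{-1/2},&d\ge9.\end{cases}$$
With $h=h_n$, Theorem 2.1 gives $\hat R-R=O_P(a_n)$ for $d\ge5$ and $\hat\varepsilon-\varepsilon=O_P(b_n)$ for $d\ge9$. Our main result is that no method does better. For probability laws, $\|P-P'\|$ denotes the total variation distance.

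**Theorem 2.2.** *Let $\bar\varepsilon\in(0,1)$. There is a constant $C=C(d,\bar\varepsilon)$ such that for all $X_0$, all positive definite $R$, all $\varepsilon,\varepsilon'\in[0,\bar\varepsilon]$ and all $x\in[0,1]$,*
$$\|P_{(1+x)R,\varepsilon}-P_{R,\varepsilon}\|\le C\Big(\frac{x}{a_n}+\frac1n\Big),\qquad \|P_{R,\varepsilon'}-P_{R,\varepsilon}\|\le C\Big(\frac{|\varepsilon'-\varepsilon|}{b_n}+\frac1n\Big).$$

Take $x=ca_n$ or $|\varepsilon'-\varepsilon|=cb_n$ with a small $c>0$. For large $n$ the two laws are then within distance $1/3$. By Le Cam's two-point argument, under one of them any given estimator errs by at least half the distance between the two parameter values, with probability at least $1/3$. This holds even when all other parameters are known. In particular, it holds for $d$ independent traits with a common rate $\rho^2$ on a Yule tree.

Table 1 combines the two theorems. For example, the optimal error for $R$ with five traits has order $n^{-1/6}(\log n)^{-5/6}$.

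| Number of traits | Evolutionary rate $R$ | Relative extinction $\varepsilon$ |
|---|---|---|
| $1\le d\le4$ | logarithmic | logarithmic |
| $5\le d\le8$ | $(n^{d-4}L^d)^{-1/(2d-4)}$ | logarithmic |
| $d\ge9$ | $(n^{d-4}L^d)^{-1/(2d-4)}$ | $(n^{d-8}L^{3d})^{-1/(2d-4)}$ |

*Table 1. Order of the minimax error, in probability, over $\varepsilon\in[0,\bar\varepsilon]$ and $R$ with eigenvalues in $[1/M,M]$, $M>1$. "Logarithmic" means between $L^{-2-d/2}$ and $L^{-d/4}$. The exact power in these cells is not determined here.*

A heuristic count explains the thresholds. About $nh$ pairs of tips lie within distance $\sqrt h$ because they are close relatives, and about $n^2(h/L)^{d/2}$ pairs do so by accident. The ratio of the first count to the square root of the second is proportional to $h^{1-d/4}$, so small scales help only when $d>4$. Extinction changes the first count by about $nh^2$, which gives $h^{2-d/4}$ and the threshold $d>8$.

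The polynomial rates thus rely on very small differences between trait values. This reliance cannot be avoided.

**Theorem 2.3.** *Suppose that the tip values are observed with independent centred Gaussian errors having a fixed positive definite covariance matrix. Then for every $d$, the laws of the observations satisfy the bounds of Theorem 2.2 with $a_n$ and $b_n$ replaced by $L^{-2-d/2}$. The constant now depends also on $R$ and on the error covariance.*

## 3 Outline of the proofs of Theorems 2.1–2.3

Put
$$r=\lambda-\mu,\qquad m_t=\frac{e^{rt}-1}{r},\qquad F(t)=\frac{\lambda m_t}{1+\lambda m_t}.$$
Let $U_n$ be the age of the tree. Let $\tau_{ij}$ be the time back to the most recent common ancestor of tips $i$ and $j$, with $\tau_{ii}=0$. We use three facts from Gernhard (2008, Theorem 2.5, Lemma 3.1 and Corollary 3.3).

- The probability that the unconditioned process has $n$ species at time $t$ integrates over $t>0$ to $1/(\lambda n)$.
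- The age satisfies $P(U_n\le t)=F(t)^n$.
- The tips can be ordered so that, given $U_n$, the times $\tau_{i,i+1}$ are independent with distribution function $F/F(U_n)$ on $[0,U_n]$, and $\tau_{ij}=\max_{i\le k<j}\tau_{k,k+1}$.

The letter $C$ denotes constants that depend only on the quantities allowed in the theorem being proved.

**Proposition 3.1.** *Under the assumptions of Theorem 2.1, for every measurable $\psi:\mathbb A\to[-1,1]$,*
$$E\Big[\Big(\int_{\mathbb A}\psi\,(I_h-1/q_h)\,d\theta\Big)^2\Big]\le C\,\mathcal E_n(h).$$

*Proof of Theorem 2.1.* On $\mathbb A$ we have $1/(2M)\le q_h\le4M$. Take an orthonormal basis $(u_k)$ of $\mathcal Q\subset L^2(\mathbb A)$ and form the matrices
$$\hat B=\Big(\int_{\mathbb A} u_ku_lI_h\,d\theta\Big),\qquad B=\Big(\int_{\mathbb A} \frac{u_ku_l}{q_h}\,d\theta\Big).$$
The eigenvalues of $B$ are at least $1/(4M)$, and $E\|\hat B-B\|^2\le C\mathcal E_n(h)$ by Proposition 3.1.

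If $\|\hat B-B\|\le1/(8M)$, then $\hat B$ is invertible. By (1), the coordinate vectors $\hat c$ and $c$ of $\hat q$ and $q_h$ then satisfy $\hat B\hat c=(\int u_k)_k=Bc$. Hence $|\hat c-c|\le8M|c|\,\|\hat B-B\|$, and Chebyshev's inequality finishes the proof. ∎

For the lower bounds, an affine map of the data reduces us to $X_0=0$ and $R=\mathrm{Id}$. Every law in Theorem 2.2 then comes from a model with $\Sigma=\mathrm{Id}$ and $(\lambda,r)$ in the convex set
$$\mathcal K=\{(\lambda,r):1/2\le\lambda\le1,\ (1-\bar\varepsilon)\lambda\le r\le\lambda\}.$$
Because of the term $C/n$, we may assume that $n$ is large. In particular we assume $L\ge8$, and $h_n\le1$ when $d\ge5$.

Regard a population as a finite counting measure $\eta$ on $\mathbb R^d$, with $|\eta|$ points. Let $T_t$ be the semigroup of the unconditioned branching Brownian motion. Define
$$\mathcal Cf(\eta)=\sum_{x\in\eta}\big[f(\eta+\delta_x)+f(\eta-\delta_x)-2f(\eta)\big].$$
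This is the generator of critical branching. The next lemma expresses both parameter derivatives through $\mathcal C$. They are one-sided when $\mu=0$.

**Lemma 3.1.** *If $f$ is bounded and vanishes at the empty population, then*
$$\partial_\lambda T_tf(\delta_0)=\int_0^tT_{t-\tau}\mathcal CT_\tau f(\delta_0)\,d\tau,$$
$$\partial_rT_tf(\delta_0)=t\,T_tf(\delta_0)+\lambda\int_0^t\tau\,T_{t-\tau}\mathcal CT_\tau f(\delta_0)\,d\tau .$$

The extra factor $\tau$ in the second formula is what moves the threshold from four to eight. Put $t_-=L/2$, $t_+=4L/(1-\bar\varepsilon)$, and
$$J_j(f)=n\int_{t_-}^{t_+}\int_0^t\tau^j\,T_{t-\tau}\mathcal CT_\tau f(\delta_0)\,d\tau\,dt,\qquad j=0,1.$$
For $\kappa>0$, let $f^\kappa(\eta)$ be the mean of $f$ after independent $N(0,\kappa\,\mathrm{Id})$ errors are added to the points of $\eta$.

**Proposition 3.2.** *Let $|f|\le1$, and let $f(\eta)=0$ unless $|\eta|=n$. Uniformly over $(\lambda,r)\in\mathcal K$,*
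$$|J_0(f)|\le C/a_n,\qquad |J_1(f)|\le C/b_n,\qquad |J_0(f^\kappa)|+|J_1(f^\kappa)|\le C_\kappa L^{2+d/2}.$$

*Proof of Theorems 2.2 and 2.3.* For such an $f$, the mean of $f(\sum_i\delta_{X_i})$ equals $\lambda n\int_0^\infty T_tf(\delta_0)\,dt$. On $\mathcal K$ we have $e^{rt}\le1+\lambda m_t\le e^t$, so
$$P(U_n<t_-)\le e^{-\sqrt n},\qquad P(U_n>t_+)\le ne^{-rt_+}\le1/n.$$
The mean is therefore within $C/n$ of
$$\Phi(\lambda,r)=\lambda n\int_{t_-}^{t_+}T_tf(\delta_0)\,dt.$$
By Lemma 3.1 and Proposition 3.2,
$$|\partial_\lambda\Phi|\le2+|J_0(f)|\le C/a_n,\qquad |\partial_r\Phi|\le t_++|J_1(f)|\le C/b_n.$$

The law $P_{(1+x)\mathrm{Id},\varepsilon}$ corresponds to $(\lambda,r)=(1,1-\varepsilon)/(1+x)$. Integrate the derivatives along segments in $\mathcal K$, use $1/b_n\le C/a_n$, and take the supremum over $f$. This gives Theorem 2.2.

After the affine map, the measurement error in Theorem 2.3 is the sum of an $N(0,\kappa\,\mathrm{Id})$ error and further independent noise. The further noise cannot increase total variation, so the same argument with $f^\kappa$ proves Theorem 2.3. ∎

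## 4 Proof of Proposition 3.1

Here and in Section 6 we choose the time unit so that $\lambda=1$. Thus $\Sigma=R$, $r=1-\varepsilon$, and $t\le m_t\le e^t-1$.

It is convenient to put the tips on a cycle and attach independent marks with distribution function $F$ to its $n$ edges. Deleting the edge with the largest mark gives exactly the description in Section 3, with that mark as $U_n$. Call an edge *$t$-open* if its mark is at most $t$. Then $\tau_{ij}\le t$ if and only if $i$ and $j$ are joined by an arc of $t$-open edges. The counts of close relatives
$$K_i(t)=\#\{j\ne i:\tau_{ij}\le t\}$$
have the same law, as processes in $t$, for all $i$.

**Lemma 4.1.** *For $t,u>0$,*
$$0\le2m_t-E[K_1(t)]\le Cte^{3t}/n,\qquad \operatorname{Var}\Big[\sum_iK_i(t)\Big]\le Cnte^{3t},$$
$$E\big[(1+K_1(u))^2K_1(t)\big]\le Ce^{3u}\min(n,m_t).$$

Let $\mathcal Y_n$ be the $\sigma$-algebra generated by the tree, and put
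$$\gamma=\frac1{2Mh},\qquad \nu_i=\sum_{k=1}^ne^{-\gamma\tau_{ik}},\qquad \phi(t)=(1+t/h)^{-d/2}.$$

**Lemma 4.2.** *We have*
$$\operatorname{Var}\Big[\int_{\mathbb A}\psi I_h\,d\theta\ \Big|\ \mathcal Y_n\Big]\le\frac C{(nh)^2}\sum_i\nu_i^2\sum_{j\ne i}\phi(\tau_{ij}).$$

To prove the proposition, we first treat the conditional mean. Given the tree, $X_i-X_j$ is $N(0,2\tau_{ij}R)$. With $\beta=\theta^\top R\theta/h\ge1/(Mh)\ge12$,
$$E[I_h(\theta)\mid\mathcal Y_n]=\frac1{2nh}\sum_{i\ne j}e^{-\beta\tau_{ij}}=\frac1{2nh}\int_0^\infty\beta e^{-\beta t}\sum_iK_i(t)\,dt.$$
Replacing $\sum_iK_i(t)$ by $2nm_t$ turns the right side into $1/(h(\beta-r))=1/q_h(\theta)$. By Lemma 4.1 and Minkowski's inequality, the $L^2$ norm of the replacement error is at most
$$\frac C{nh}\int_0^\infty\beta e^{-(\beta-3)t}\big(t+\sqrt{nt}\big)\,dt\le\frac C{\sqrt{nh}},\tag{2}$$
uniformly over $\theta\in\mathbb A$.

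For the conditional variance, write
$$\nu_i=\int_0^\infty\gamma e^{-\gamma u}(1+K_i(u))\,du,\qquad \sum_{j\ne i}\phi(\tau_{ij})=\int_0^\infty K_i(t)\,|\phi'(t)|\,dt.$$
Since $\gamma\ge6$, Jensen's inequality and the last bound of Lemma 4.1 give
$$E\Big[\nu_i^2\sum_{j\ne i}\phi(\tau_{ij})\Big]\le C\int_0^\infty\min(n,m_t)|\phi'(t)|\,dt=C\int_{\{m_t\le n\}}\phi(t)e^{rt}\,dt.$$
We split the last integral into three parts.

- The range $t\le1$ contributes at most $C(h+h^{d/2}L)$, because $h\ge1/n$.
- The range $1<t\le L/2$ contributes at most $h^{d/2}\sqrt n$.
- The range $t>L/2$ contributes at most $n\phi(L/2)$, because $e^{rt}\,dt=dm_t$.

The total is at most $C(h+n(h/L)^{d/2})$. By Lemma 4.2, the expected conditional variance is at most $C\mathcal E_n(h)$. Together with (2), this proves Proposition 3.1. ∎

## 5 Proof of Proposition 3.2

Let $Z$ be the super-Brownian motion of Appendix A, with canonical measures $\mathbb N_x$. Let $\Pi_\xi$ denote a Poisson process with finite intensity measure $\xi$, and let $|\xi|$ be the total mass of $\xi$. If $|g(\eta)|\le C|\eta|$, then Lemma A.1 gives
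$$\lambda T_sg(\delta_0)=\mathbb N_0\big[E\,g(\Pi_{\lambda Z_s})\big].\tag{3}$$

Partition $\mathbb R^d$ into a grid of cubes of side $\sqrt\tau$. Let $\mathcal N_\tau(\xi)$ be the number of cubes with positive $\xi$-mass. Put
$$w_n(z)=\frac{\sqrt{1+z}}{1+z+(z-n)^2}.$$
The following lemma is the key inequality. It involves no lower bound on the mass of the occupied cubes.

**Lemma 5.1.** *Let $0<\tau\le1$ and $|g|\le1$. Then*
$$|E\,\mathcal CT_\tau g(\Pi_\xi)|\le C\,\mathcal N_\tau(\xi)^{1/2}.\tag{4}$$
*For $f$ as in Proposition 3.2,*
$$|E\,\mathcal CT_\tau f(\Pi_\xi)|\le C\,w_n(e^{r\tau}|\xi|)\,\mathcal N_\tau(\xi)^{1/2},\tag{5}$$
$$|E\,\mathcal CT_\tau f^\kappa(\Pi_\xi)|\le C_\kappa\,w_n(e^{r\tau}|\xi|)\,\mathcal N_1(\xi)^{1/2}.\tag{6}$$

To account for the conditioning on $n$ tips, define for $\alpha\in[1/2,e]$ a measure $\Lambda_\alpha$ by
$$\Lambda_\alpha[H]=n\int_{t_--1}^{t_+}\mathbb N_0\big[w_n(\alpha|Z_s|)H(Z_s);\,Z_s\ne0\big]\,ds,$$
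and put $\Gamma(\tau)^2=\sup_\alpha\Lambda_\alpha[\mathcal N_\tau]$.

**Lemma 5.2.** *We have $\Lambda_\alpha[1]\le C$, and $\mathbb N_0[\mathcal N_1(Z_s)^{1/2}]\le Cs^{d/2}$ for $s\ge1$. For $0<\tau\le1$ and $1\le u\le2L$,*
$$\Gamma(\tau)^2\le\frac{Cn}\tau,\qquad \Gamma(\tau)^2\le C\Big(\frac{uL}\tau\Big)^{d/2}+\frac{Cn}\tau e^{-u}.\tag{7}$$

Split $J_j(f)$ according to whether $\tau>1$ or $\tau\le1$. With $s=t-\tau$, the first part equals
$$\int_0^{t_+}T_s\mathcal CT_1g_s(\delta_0)\,ds,\qquad g_s=n\int_1^\infty\mathbf 1\{t_-\le s+\tau\le t_+\}\,\tau^j\,T_{\tau-1}f\,d\tau.$$
From any initial state, the population size visits $n$ at most $(\lambda+\mu)/r$ times on average. Each visit has mean duration $1/(n(\lambda+\mu))$. Hence $|g_s|\le t_+^j/r\le CL^j$.

For $s\le1$ the integrand is at most $CL^j$ in absolute value, because $|\mathcal Cg(\eta)|\le4|\eta|\sup|g|$. For $s\ge1$ it is at most $CL^js^{d/2}$, by (3), (4) and Lemma 5.2. So the first part is $O(L^{2+d/2})$.

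For the second part, apply (3) and (5), and then the Cauchy–Schwarz inequality for $\Lambda_\alpha$ with $\alpha=\lambda e^{r\tau}$. We obtain
$$|J_j(f)|\le CL^{2+d/2}+C\int_0^1\tau^j\,\Gamma(\tau)\,d\tau.\tag{8}$$

*The case $d\le4(j+1)$.* By the first bound in (7), the range $\tau\le1/n$ contributes $O(1)$. For $\tau\ge1/n$, the second bound with $u=2L$ gives $\Gamma(\tau)\le CL^{d/2}\tau^{-d/4}$. Since $\tau^{j-d/4}\le\tau^{-1}$, the integral in (8) is $O(L^{1+d/2})$.

*The case $d>4(j+1)$.* Write $h=h_n$, so that $(L/h)^{d/2}=n/h$. By the first bound in (7), the range $\tau\le h$ contributes $O(\sqrt{nh^{2j+1}})$. For $\tau=hx$ with $1\le x\le1/h$, take $u=1+(d/2-1)\log x$, which is at most $2L$. Then
$$\Gamma(hx)^2\le C\,\frac nh\,x^{-d/2}(1+\log x)^{d/2},$$
and so
$$\int_h^1\tau^j\,\Gamma(\tau)\,d\tau\le C\sqrt{nh^{2j+1}}\int_1^\infty x^{j-d/4}(1+\log x)^{d/4}\,dx.$$
The last integral is finite. In this case $\sqrt{nh^{2j+1}}$ grows at least like a power of $n$, so it absorbs the first term of (8).

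The two cases give the bounds on $J_0(f)$ and $J_1(f)$. For $f^\kappa$, using (6) instead of (5) replaces $\Gamma(\tau)$ in (8) by $C_\kappa\Gamma(1)$, and $\Gamma(1)\le CL^{d/2}$ by (7). This proves Proposition 3.2. ∎

## 6 Proofs of Lemmata 4.1–4.2

*Proof of Lemma 4.1.* Let $G_t$ and $G'_t$ be independent, with $P(G_t\ge k)=P(G_t'\ge k)=F(t)^k$ for $k\ge0$. Then
$$E[G_t]=m_t,\qquad E[G_t^2]=m_t(1+2m_t),\qquad E[(1+G_t)^k]\le k!\,(1+m_t)^k\le k!\,e^{kt}.$$
Explore the open edges first on one side of tip 1 and then on the other. This shows that $K_1(t)$ is distributed as $\min(n-1,G_t+G_t')$. Hence
$$0\le2m_t-E[K_1(t)]\le \frac{E[(G_t+G'_t)^2]}{n-1},$$
which gives the first bound.

The sum $\sum_iK_i(t)$ is a function of $n$ independent indicators of open edges. Opening one edge increases it by twice the product of the sizes of the two clusters being merged, if there are two. The increase is thus stochastically at most $2(1+G_t)(1+G'_t)$. The Efron–Stein inequality bounds the variance by
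$$16nF(t)(1-F(t))(1+m_t)^4=16nm_t(1+m_t)^2\le16nte^{3t}.$$

In the third assertion, the bound with $n$ follows from $K_1(t)\le n$. For $t\ge1$, the bound with $m_t$ follows from the Cauchy–Schwarz inequality, since $m_t\ge1$.

Let $t<1$ and $v=\max(u,1)$. Then $K_1(t)=0$ unless one of the two edges at tip 1 is $t$-open, and each is so with probability $F(t)\le m_t$. Given that a specified one is, $K_1(v)$ is stochastically at most $1+G_v+G'_v$. The expectation is therefore at most $2m_tE[(2+G_v+G_v')^3]\le Cm_te^{3u}$. ∎

*Proof of Lemma 4.2.* We work conditionally on the tree. Put
$$W_{ij}=W_{ji}=\int_{\mathbb A}\psi(\theta)\cos\frac{\theta\cdot(X_i-X_j)}{\sqrt h}\,d\theta.$$
The variables $W_{ij}$ and $W_{kl}$ are independent unless the tree paths from $i$ to $j$ and from $k$ to $l$ share a segment of length $\ell>0$. In that case, exchange $k$ and $l$ if necessary so that both paths traverse the segment in the same direction. If $a$ and $b$ are the remaining lengths of the two paths, then
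$$a+\ell=2\tau_{ij},\qquad a+b=2\tau_{ik}+2\tau_{jl}.$$

The mean of the product of the two cosines, at frequencies $\theta$ and $\vartheta$, equals
$$\frac12\sum_\pm\exp\Big(-\frac{a\,\theta^\top R\theta+b\,\vartheta^\top R\vartheta+\ell\,(\theta\pm\vartheta)^\top R(\theta\pm\vartheta)}{2h}\Big).$$
Integration over $\mathbb A\times\mathbb A$ gives $|E[W_{ij}W_{kl}]|\le Ce^{-\gamma(a+b)}\phi(\ell)$. The product of the means is at most $Ce^{-\gamma(a+b+2\ell)}$ in absolute value, so it obeys the same bound.

Since $\phi(\ell)\le(1+a/h)^{d/2}\phi(\tau_{ij})\le Ce^{\gamma a/2}\phi(\tau_{ij})$, we get
$$|\operatorname{Cov}[W_{ij},W_{kl}]|\le Ce^{-\gamma(\tau_{ik}+\tau_{jl})}\phi(\tau_{ij}).$$
Summation bounds the variance of $\sum_{i\ne j}W_{ij}$ by $C\sum_{i\ne j}\nu_i\nu_j\phi(\tau_{ij})$. It remains to use $2\nu_i\nu_j\le\nu_i^2+\nu_j^2$. ∎

## 7 Proofs of Lemmata 3.1 and 5.1

*Proof of Lemma 3.1.* Let $\mathcal Dg(\eta)=\sum_{x\in\eta}[g(\eta-\delta_x)-g(\eta)]$. The jump part of the generator of $T_t$ is $\lambda\mathcal C-r\mathcal D$, and the diffusion part does not depend on $(\lambda,r)$. For bounded $g$, both $\mathcal Cg$ and $\mathcal Dg$ are $O(|\eta|)$, and the population size has finite moments. Duhamel's formula therefore gives the first assertion, and also
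$$\partial_rT_tf=-\int_0^tT_s\mathcal DT_{t-s}f\,ds.\tag{9}$$

Next we use the equivalence between incomplete sampling and a change of rates (Stadler, 2009). Let $g$ be bounded and vanish at the empty population. Let $\Theta_pg(\eta)$ be the mean of $g$ when each point of $\eta$ is retained independently with probability $p$. The law of $Z$ does not involve $\lambda$. So by (3), the quantity
$$(\lambda/p)\,T_s^{(\lambda/p,\,r)}\Theta_pg(\delta_0)$$
does not depend on $p\in(0,1]$. Differentiate at $p=1$, where $\partial_p\Theta_p=-\mathcal D$. This gives
$$-T_s\mathcal Dg(\delta_0)=T_sg(\delta_0)+\lambda\int_0^sT_{s-u}\mathcal CT_ug(\delta_0)\,du.$$
For $g=T_{t-s}f$ the right side is
$$T_tf(\delta_0)+\lambda\int_{t-s}^tT_{t-\tau}\mathcal CT_\tau f(\delta_0)\,d\tau.$$
Substituting into (9) and exchanging the integrals gives the second assertion. ∎

The next proof uses two standard facts about a Poisson process $\Xi$ with finite intensity $\nu$; see Last and Penrose (2011). The first is Mecke's formula,
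$$E\sum_{\omega\in\Xi}H(\omega,\Xi)=\int E\,H(\omega,\Xi+\delta_\omega)\,\nu(d\omega).$$
The second concerns the double Wiener–Itô integral $\mathcal I(k)$ of a symmetric kernel $k\in L^2(\nu\otimes\nu)$. For bounded $H$,
$$E[\mathcal I(k)^2]=2\iint k^2\,d\nu\,d\nu,\qquad E[H(\Xi)\mathcal I(k)]=\iint k(\omega,\omega')\,E[D_{\omega,\omega'}H]\,\nu(d\omega)\nu(d\omega'),\tag{10}$$
where
$$D_{\omega,\omega'}H=H(\Xi+\delta_\omega+\delta_{\omega'})-H(\Xi+\delta_\omega)-H(\Xi+\delta_{\omega'})+H(\Xi).$$
We write $p_t$ for the density of $N(0,t\,\mathrm{Id})$.

*Proof of Lemma 5.1.* We may assume $0<\mathcal N_\tau(\xi)<\infty$.

*Step 1: passing to families.* A *family* $\omega$ consists of the $N\ge1$ descendants of one particle after time $\tau$, recorded by their tree and their trait values. Let $Q_x$ be its sub-probability law for an ancestor at $x$. The missing mass corresponds to extinction.

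The families descending from $\Pi_\xi$ form a Poisson process $\Xi$ with intensity $\bar Q=\int Q_x\,\xi(dx)$. Write $g(\Xi)$ for $g$ evaluated at the pooled trait values. By Mecke's formula and the branching property,
$$\begin{aligned}E\,\mathcal CT_\tau g(\Pi_\xi)&=\int E\big[T_\tau g(\Pi_\xi+2\delta_x)-2T_\tau g(\Pi_\xi+\delta_x)+T_\tau g(\Pi_\xi)\big]\,\xi(dx)\\&=\int\xi(dx)\iint E[D_{\omega,\omega'}g]\,Q_x(d\omega)Q_x(d\omega').\end{aligned}\tag{11}$$

*Step 2: what a family reveals about its ancestor.* Given the tree of a family with trait values $Y_1,\dots,Y_N$, let $y=\sum\beta_iY_i$, with $\sum\beta_i=1$, be the generalized least squares estimator of $x$. It is $N(x,V\,\mathrm{Id})$ for a number $V$ determined by the tree. It is independent of the residuals $Y_i-y$, whose law does not depend on $x$. Writing $\chi$ for the tree together with the residuals, we have
$$Q_x(d\omega)=Q(d\chi)\,p_V(y-x)\,dy,$$
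where the sub-probability law $Q$ does not depend on $x$.

Give each lineage the total weight $\sum\beta_i$ of its descendant tips. Then $V$ is the integral over time of the sum of the squared lineage weights. At each time there are at most $N$ lineages, and their weights sum to one. Hence
$$V\ge\tau/N.\tag{12}$$

*Step 3: the kernel.* The density of $Q_x$ with respect to $\bar Q$ is $\ell_x(\omega)=p_V(y-x)/(p_V*\xi)(y)$. Thus (11) equals $\iint k\,E[D_{\omega,\omega'}g]\,d\bar Q\,d\bar Q$, where
$$k(\omega,\omega')=\int\ell_x(\omega)\ell_x(\omega')\,\xi(dx).$$
Let $S$ be the union of the occupied cubes. Since $\int\ell_x(\omega)\,\xi(dx)=1$ for every $\omega$,
$$k(\omega,\omega')\le\sup_{x\in S}\ell_x(\omega),\qquad \int k(\omega,\omega')\,\bar Q(d\omega')\le1.$$
It follows that
$$\iint k^2\,d\bar Q\,d\bar Q\le\int\sup_{x\in S}\ell_x\,d\bar Q=\int Q(d\chi)\int\sup_{x\in S}p_V(y-x)\,dy.$$
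For a single cube of side $a$, the inner integral equals $(1+a/\sqrt{2\pi V})^d$. Also, $N$ is stochastically at most the size of a unit rate Yule process at time one. By (12),
$$\iint k^2\,d\bar Q\,d\bar Q\le\mathcal N_\tau(\xi)\int(1+\sqrt N)^d\,dQ\le C\mathcal N_\tau(\xi).\tag{13}$$
Now (4) follows from (10) and the Cauchy–Schwarz inequality.

*Step 4: fixing the number of tips.* Write $\Xi=\Xi_1+\Xi_2+\Xi_3$ with independent Poisson processes of intensity $\bar Q/3$. Let $\mathcal I$ be the double integral of $k$ with respect to $\Xi_1$, and let $N_i$ be the number of tips in $\Xi_i$. Applying (10) conditionally on $\Xi_2$ and $\Xi_3$, we get
$$|E\,\mathcal CT_\tau f(\Pi_\xi)|=9\,|E[f(\Xi)\mathcal I]|\le9\,E\big[|\mathcal I|;\,N_1+N_2+N_3=n\big].$$

Put $z=e^{r\tau}|\xi|$. Each $N_i$ is compound Poisson with mean $z/3$ and fourth central moment at most $C(1+z)^2$. So the events $B_i=\{|N_i-z/3|\ge|n-z|/3\}$ satisfy
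$$P(B_i)^{1/2}\le\frac{C(1+z)}{1+z+(z-n)^2}.$$
The number of one-tip families in $\Xi_i$ is Poisson with mean at least $e^{-2}|\xi|/3$, and it is independent of the other families. Hence $\max_mP(N_i=m)\le C(1+z)^{-1/2}$.

If $N_1+N_2+N_3=n$, then some $B_i$ occurs. For each $i$, choose $i'\in\{2,3\}$ different from $i$, and integrate over $\Xi_{i'}$ first. This gives
$$E\big[|\mathcal I|;\,B_i,\,N_1+N_2+N_3=n\big]\le\frac C{\sqrt{1+z}}\,E[\mathcal I^2]^{1/2}P(B_i)^{1/2}.$$
With (13), this proves (5).

*Step 5: measurement errors.* For (6), include the errors in the trait values of each family. Then (12) can be replaced by $V\ge\kappa\sum\beta_i^2\ge\kappa/N$. Using unit cubes in Step 3 bounds the left side of (13) by $C_\kappa\mathcal N_1(\xi)$. Step 4 is unchanged. ∎

## 8 Proof of Lemma 5.2

Splitting the range of integration at $n/2$ and $2n$ shows that
$$w_n\le1,\qquad \int_0^\infty w_n(z)\,dz\le C,\qquad \int_0^\infty\frac{w_n(z)}{1+z}\,dz\le\frac Cn.\tag{14}$$
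By Lemma A.1(i) and the substitution $s\mapsto m_s$, for $z>0$,
$$\int_0^\infty\mathbb N_0(|Z_s|\in dz)\,ds=\frac{dz}z,\qquad \int_1^\infty\mathbb N_0(|Z_s|\in dz)\,ds=\frac{1-e^{-z/m_1}}z\,dz\le\frac{C\,dz}{1+z}.\tag{15}$$
These relations give $\Lambda_\alpha[1]\le C$.

For $s\ge1$ we have $\mathbb N_0(Z_s\ne0)\le2$. By Lemma A.2, summing over unit cubes $B$,
$$\mathbb N_0[\mathcal N_1(Z_s)]\le\sum_B\min\big(2,\,Ce^{2s-\operatorname{dist}(0,B)}\big)\le Cs^d.$$
The Cauchy–Schwarz inequality then gives $\mathbb N_0[\mathcal N_1(Z_s)^{1/2}]\le Cs^{d/2}$.

To prove (7), fix a cube $B$ of side $\sqrt\tau$ and put $w(z)=nw_n(\alpha z)$. Given $Z_{s-\tau}$, the measure $Z_s$ is a Poisson sum of clusters, by fact (A2) of the appendix. Its total mass is distributed as $\zeta(|Z_{s-\tau}|)$. Here $\zeta$ is a compound Poisson process with jump rate $c_\tau=e^{r\tau}/m_\tau$ and exponential jumps of mean $m_\tau$.

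Bound the indicator of $\{Z_s(B)>0\}$ by the number of clusters that charge $B$. Mecke's formula and Lemma A.1(ii) then bound $\mathbb N_0[w(|Z_s|);\,Z_s(B)>0]$ by
$$\int p_{s-\tau}(x)\,dx\int\mathbb N_x\big(Z_\tau(B)>0,\,|Z_\tau|\in dy\big)\int z\,E[w(\zeta(z)+y)]\,\mathbb N_0(|Z_{s-\tau}|\in dz).$$

We integrate this over $s\in[t_--1,t_+]$. In this range $L/4\le s-\tau\le t_+$, so $p_{s-\tau}\le Cp_{t_+}$. After this replacement only the innermost integral depends on $s$. By (15), its integral over $s$ is at most
$$\int_0^\infty E[w(\zeta(z)+y)]\,dz=\frac1{c_\tau}\Big(w(y)+\frac1{m_\tau}\int_y^\infty w(z)\,dz\Big)\le Cn.$$
The equality holds because $\zeta$ spends a mean time $1/c_\tau$ at each of its values, and its positive values form a Poisson process of rate $1/m_\tau$. The inequality uses (14), $c_\tau\ge1$ and $c_\tau m_\tau\ge1$. Lemma A.2 now gives
$$\Lambda_\alpha\big(Z(B)>0\big)\le\frac{Cn}\tau\int p_{t_+}(x)\,e^{-\operatorname{dist}(x,B)/\sqrt\tau}\,dx.\tag{16}$$
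Since $\sum_Be^{-\operatorname{dist}(x,B)/(2\sqrt\tau)}\le C$ for all $x$, summing (16) over the cubes proves the first bound in (7).

For the second bound put $\varrho=2\sqrt{ut_+}$. At most $C(uL/\tau)^{d/2}$ cubes meet the ball of radius $2\varrho$ about the origin, and each contributes at most $\Lambda_\alpha[1]\le C$. For any other cube $B$ and any $x$, either $|x|>\varrho$ or $\operatorname{dist}(x,B)\ge\varrho$. By (16), these cubes contribute in total at most
$$\frac{Cn}\tau\big(e^{-\varrho^2/(4t_+)}+e^{-\varrho/2}\big)\le\frac{Cn}\tau\,e^{-u},$$
where we used $u\le2L\le t_+$. ∎

## A Auxiliary results on super-Brownian motion

Super-Brownian motion with branching mechanism $v^2-rv$ is a process $(Z_t)$ of finite measures on $\mathbb R^d$. Its $\sigma$-finite canonical measures $\mathbb N_x$ have the following two properties (Dynkin and Kuznetsov, 2004; Li, 2011, Chapter 8).

**(A1)** For bounded measurable $\varphi\ge0$, the function $v_t(x)=\mathbb N_x[1-e^{-\langle Z_t,\varphi\rangle}]$ is the unique nonnegative mild solution, bounded on bounded time intervals, of
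$$\partial_tv=\tfrac12\Delta v+rv-v^2,\qquad v_0=\varphi.\tag{17}$$

**(A2)** For $s,\tau>0$, given $Z_s$, the measure $Z_{s+\tau}$ is distributed as the sum of the atoms of a Poisson process with intensity $\int\mathbb N_y(Z_\tau\in\cdot\,,\,Z_\tau\ne0)\,Z_s(dy)$.

The two lemmata below are of a standard kind. We include proofs to fix the normalization.

**Lemma A.1.** *Let $t>0$ and $\lambda\ge r>0$.*

*(i) For $z>0$, $\mathbb N_x(|Z_t|\in dz)=e^{rt}m_t^{-2}e^{-z/m_t}\,dz$. In particular, $\mathbb N_x(Z_t\ne0)=c_t=e^{rt}/m_t$. If $r\le1$, then $1/t\le c_t\le2/\min(t,1)$.*

*(ii) Under $\mathbb N_0$, the conditional mean of $Z_t(dx)$ given $|Z_t|$ is $|Z_t|\,p_t(x)\,dx$.*

*(iii) Identity (3) holds.*

*Proof.* For a constant $\varphi=a$, the solution of (17) is $v_t^a=ae^{rt}/(1+am_t)$. Laplace inversion gives (i).

For (ii), differentiate the solution with initial value $a+\epsilon\varphi$ at $\epsilon=0$. The derivative is $\mathbb N_x[\langle Z_t,\varphi\rangle e^{-a|Z_t|}]$. It solves the heat equation with potential $r-2v_t^a$, which does not depend on $x$. It therefore equals $(p_t*\varphi)(x)\,\mathbb N_x[|Z_t|e^{-a|Z_t|}]$, and (ii) follows from the uniqueness of Laplace transforms.

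For (iii), let $g(\eta)=1-\prod_{y\in\eta}(1-\varphi(y))$ with $0\le\varphi\le1$. By the backward equation, $u_t(x)=T_tg(\delta_x)$ solves $\partial_tu=\frac12\Delta u+ru-\lambda u^2$ with $u_0=\varphi$. Thus $\lambda u$ solves (17) with initial value $\lambda\varphi$. This is (3) for such $g$, since $E\,g(\Pi_\xi)=1-e^{-\langle\xi,\varphi\rangle}$. These functions determine a finite measure on nonempty populations, so (3) holds in general. ∎

The last lemma uses the comparison method for hitting probabilities, as in Dawson, Iscoe and Perkins (1989).

**Lemma A.2.** *Let $0<r\le1$, let $B$ be a cube, and put $a=\operatorname{dist}(x,B)$. Then*
$$\mathbb N_x(Z_t(B)>0)\le\begin{cases}e^4\,t^{-1}e^{-a/\sqrt t},&0<t\le1,\\ e^4\,e^{2(t-1)-a},&t\ge1.\end{cases}$$

*Proof.* If $a=0$, use Lemma A.1(i). Otherwise choose orthonormal coordinates in which $B\subset\{y:y_1\le0\}$ and $x_1=a$. Put $\bar v_t(y)=t^{-1}e^{4-u}$, where $u=y_1/\sqrt t$. Then
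$$\partial_t\bar v-\tfrac12\Delta\bar v-r\bar v+\bar v^2=\frac{\bar v}t\Big(\frac u2+e^{4-u}-\frac32-rt\Big).$$
This is nonnegative for $t\le5/4$, because $u/2+e^{4-u}\ge(5+\log2)/2$ for all real $u$.

Let $v$ solve (17) with $\varphi=b\mathbf 1_B$. For all small $t_0>0$ we have $\bar v_{t_0}\ge\varphi$, so the maximum principle gives $v_t\le\bar v_{t+t_0}$ for $t\le1$. Letting $t_0\to0$ gives $v_t\le\bar v_t$.

For $t\ge1$, the function $e^{4+2(t-1)-y_1}$ is a supersolution of (17) that equals $\bar v_1$ at time one, so it dominates $v_t$. Letting $b\to\infty$ in (A1) proves both bounds. ∎
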